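# A short proof of the sparsity bounds in penalized empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dictionary of $N$ functions bounded by $1$, a sample of size $n$ with $N\ge n^\gamma$, and a smooth loss that is strongly convex on bounded intervals. Let $\hat\lambda^\varepsilon$ and $\lambda^\varepsilon$ minimize the empirical and the true risk with penalty $\varepsilon\|\lambda\|_{\ell_p}^p$, where $1<p\le 2$ and $p-1\le(\log N-1)^{-1}$. Koltchinskii (2009) proved that, for $\varepsilon$ above a threshold, sparsity of $\lambda^\varepsilon$ forces approximate sparsity of $\hat\lambda^\varepsilon$ and closeness of the two prediction rules in $L_2$. We give a short, self-contained proof that treats exact and approximate sparsity together. It needs neither Talagrand's inequality nor peeling, and the only concentration result it quotes is Hoeffding's inequality. It also removes from the threshold the term that depends on the sparsity level and on the geometry of the dictionary.

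*MSC:* 62G99; 62J99; 62H30

*Keywords:* Penalized empirical risk; $\ell_p$-penalty; Sparsity; Offset Rademacher process

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent observations from a distribution $P$ on $S\times T$. Write $P_n$ for their empirical distribution and $\Pi$ for the distribution of $X_1$. Fix measurable functions $h_1,\dots,h_N:S\to[-1,1]$, the *dictionary*, and put $f_\lambda:=\sum_j\lambda_jh_j$ for $\lambda\in\mathbb R^N$. Given a loss $\ell:T\times\mathbb R\to\mathbb R_+$, convex in its second argument, set $(\ell\bullet f)(x,y):=\ell(y,f(x))$. We compare

$$\hat\lambda^\varepsilon:=\operatorname*{argmin}_{\lambda\in\mathbb R^N}\big[P_n(\ell\bullet f_\lambda)+\varepsilon\|\lambda\|_{\ell_p}^p\big]
\quad\text{and}\quad
\lambda^\varepsilon:=\operatorname*{argmin}_{\lambda\in\mathbb R^N}\big[P(\ell\bullet f_\lambda)+\varepsilon\|\lambda\|_{\ell_p}^p\big].$$

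An unpenalized minimizer $\lambda^0$ is assumed to exist. The excess risk is $\mathcal E(f_\lambda):=P(\ell\bullet f_\lambda)-P(\ell\bullet f_{\lambda^0})$, and sparsity is measured by

$$\gamma_d(\lambda):=\min_{\#(J)=d}\ \sum_{j\notin J}|\lambda_j|.$$

For $1<p\le p_N:=1+(\log N-1)^{-1}$, the penalty is a strictly convex substitute for the $\ell_1$-norm. Fast rates for such penalties are usually proved under conditions on the Gram matrix of the dictionary. Koltchinskii [5] found that almost no such condition is needed to compare $\hat\lambda^\varepsilon$ with $\lambda^\varepsilon$. His main result has a version for exactly sparse $\lambda^\varepsilon$ (Theorem 4 of [5]) and one for approximately sparse $\lambda^\varepsilon$ (Theorem 6). The same approach is applied to the entropy penalty in [6]; see also the lecture notes [7]. For a comparison of the LASSO with its noiseless version, see van de Geer [12].

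The purpose of this paper is to prove both versions by one elementary argument. Section 2 describes the result, the method and the origin of its ingredients. Section 3 contains the assumptions and two preliminary lemmas. The main theorem is proved in Section 4, and excess risk bounds are deduced in Section 5. The one empirical process bound that we need is proved in the Appendix.

## 2. Description of the main result and of the method

### 2.1. *Sparsity bounds*

Suppose that the assumptions of Section 3 hold and that $\lambda^\varepsilon$ vanishes outside a set $J$ of size $d$. Ignoring factors that depend on $\ell$, $\gamma$ and $\|\lambda^0\|_{\ell_1}$, Theorem 1 says that if $A\ge1$ and $\varepsilon\gtrsim\sqrt{A\log N/n}$, then

$$\sum_{j\notin J}|\hat\lambda_j^\varepsilon|\lesssim\frac{d+A\log N}{n\varepsilon},
\qquad
\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|_{L_2(\Pi)}^2\lesssim\frac{d+A\log N}{n}$$

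with probability at least $1-N^{-A}$. The threshold for $\varepsilon$ in [5] is

$$\sqrt{\frac{A\log N}{n}}\vee\Big(U(J)\frac{\log N}{n}\wedge\sqrt{\frac dn}\Big).\tag{2.1}$$

Here $U(J)$ is the largest sup-norm of the residual of a function $h_k$ after $L_2(\Pi)$-projection on the span of $\{h_j:j\in J\}$. Under approximate sparsity with $p=p_N$, both thresholds acquire a factor $\log N$.

### 2.2. *The method*

The proof in [5] uses two empirical processes, each localized by two parameters. It applies Talagrand's inequality to them and takes a union bound over a two-dimensional dyadic grid. The expectations are estimated in two different ways, and the resulting system of inequalities is solved, once for exact and again for approximate sparsity. Three observations replace these steps.

First, one process is enough, and it need not be localized beyond a fixed $\ell_1$-ball. We subtract from it the terms that the curvature of the loss and of the penalty can absorb. Inequality (3.3) below shows that this preserves the dependence on $\|\lambda^0\|_{\ell_1}$, which was the reason for using two processes.

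Second, we project after symmetrization, in $\mathbb R^n$ rather than in $L_2(\Pi)$. The tail of a Rademacher sum is controlled by the Euclidean norm of its coefficients, and a projection cannot increase that norm. Hence $U(J)$ never appears.

Third, once a suitable constant is also subtracted, the supremum of the resulting Rademacher process is *exactly zero* outside a rare event. Its expectation is therefore tiny, and Markov's inequality gives the tail bound. This loses a factor $n$ in the probability, which is harmless because $N\ge n^\gamma$.

The ingredients have known sources.

- Subtracting the two first order conditions, and separating the coordinates that differ by a factor of two, come from [5].
- Symmetrization with a negative quadratic term follows Liang, Rakhlin and Sridharan [9]; see also [13]. The tail bounds in [9] assume a lower isometry property, and those in [4] rest on an exponential Efron–Stein inequality. Neither is used here.
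- The contraction argument is that of [8], in the form given in [10].
- Projecting the noise on the relevant columns is used for the fixed design LASSO in [1] and [12].
- The use of Markov's inequality is a variant of Panchenko's device [11, Lemma 1].

The contribution here is their combination into a short proof. All these steps are proved in full below.

## 3. Preliminary bounds

The assumptions on the loss are those of [5]. The function $\ell(y,\cdot)$ is twice differentiable with $0\le\ell''\le L_2$ for a constant $L_2\ge1$, the functions $\ell(\cdot,0)$ and $\ell'(\cdot,0)$ are bounded, and

$$\tau(s):=1\wedge\frac12\inf_{y\in T}\inf_{|v|\le s}\ell''(y,v)>0,\qquad s\ge0.$$

Fix $L_1\ge1$ and $L\ge0$ with $|\ell'(y,v)|\le L_1+L|v|$, taking $L=0$ if $\ell'$ is bounded. As in [5], $N\ge n^\gamma$ for some $\gamma>0$, and constants may depend on $\gamma$.

We take $N\ge3$ and $1<p\le p_N\wedge2$; note that $p_N<2$ for $N\ge8$. Thus $q:=p/(p-1)\ge2\vee\log N$, and Hölder's inequality gives

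$$\|f_\lambda\|_\infty\le\|\lambda\|_{\ell_1}\le e\|\lambda\|_{\ell_p}.\tag{3.1}$$

For $\varepsilon>0$, both penalized risks are differentiable, strictly convex and coercive, so their minimizers exist and are unique.

Throughout the paper,

$$r:=\|\lambda^0\|_{\ell_1},\qquad R:=9(1\vee r),\qquad M:=L_1+LR,\qquad\tau:=\tau(R).$$

Since $\tau=\tau(9)\wedge\tau(9r)\ge\tau(9)\tau(9r)$, there is a constant $c$ depending only on $\ell$ such that

$$M\le c(1+Lr),\qquad\frac M\tau\le c\,\frac{1+Lr}{\tau(9r)}.\tag{3.2}$$

Also, $4\tau R\le\ell'(y,R)-\ell'(y,-R)\le2M$, so

$$2\tau R\le M.\tag{3.3}$$

We use Hoeffding's inequality [2] in the following form. If $Z_1,\dots,Z_n$ are independent and $|Z_i|\le a_i$, then $|\sum_i(Z_i-\mathbb EZ_i)|\le(2t\sum_ia_i^2)^{1/2}$ with probability at least $1-2e^{-t}$.

Given $t\ge1$ and $d\ge0$, put

$$\eta:=9M\sqrt{\frac tn},\qquad\rho:=\frac{36M^2}{\tau}\,\frac{d+t}{n}.\tag{3.4}$$

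The first lemma places both solutions in a fixed ball.

**Lemma 1.** *We have $\|\lambda^\varepsilon\|_{\ell_1}\le er\le R$. If $\varepsilon\ge\eta$, then $\|\hat\lambda^\varepsilon\|_{\ell_1}\le R$ with probability at least $1-2Ne^{-t}$.*

**Proof.** Comparing the penalized true risks of $\lambda^\varepsilon$ and $\lambda^0$ gives $\|\lambda^\varepsilon\|_{\ell_p}\le\|\lambda^0\|_{\ell_p}\le r$. The first claim follows from (3.1).

The functions $(\ell'\bullet f_{\lambda^0})h_j$ are bounded by $M$ and have mean zero, since $\lambda^0$ minimizes the risk. Hence, with probability at least $1-2Ne^{-t}$,

$$\max_j|P_n(\ell'\bullet f_{\lambda^0})h_j|\le M\sqrt{2t/n}\le\frac{\varepsilon}{2e}.$$

Let $a:=\|\hat\lambda^\varepsilon\|_{\ell_p}$ and $b:=1\vee r$. On this event, the definition of $\hat\lambda^\varepsilon$, convexity and (3.1) give

$$\varepsilon(a^p-b^p)\le P_n(\ell\bullet f_{\lambda^0})-P_n(\ell\bullet f_{\hat\lambda^\varepsilon})\le P_n(\ell'\bullet f_{\lambda^0})(f_{\lambda^0}-f_{\hat\lambda^\varepsilon})\le\frac\varepsilon2(a+b).$$

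If $a>b$, then $a-b\le a^p-b^p$ because $b\ge1$. Thus $a\le3b$ in all cases, and $\|\hat\lambda^\varepsilon\|_{\ell_1}\le3eb\le R$. $\square$

The second lemma expresses the curvature of the penalty. Let $\varphi(a):=p|a|^{p-1}\operatorname{sign}(a)$ be the derivative of $|a|^p$. Put $G:=e^{1+1/\gamma}$, so that $G^q\ge N^{1+1/\gamma}\ge nN$.

**Lemma 2.** *If $a,b\in\mathbb R$ and $|\varphi(a)|,|\varphi(b)|\le M/\varepsilon$, then*

$$|a-b|\le(|a|\wedge|b|)+2qG\,\big(\varphi(a)-\varphi(b)\big)(a-b)+\frac{2G^2M}{nN\varepsilon}.$$

*If $ab=0$, the factor $q$ can be replaced by $1$.*

**Proof.** Assume $|a|\ge|b|$. The three terms on the right are nonnegative, and we show that one of them is at least $|a-b|$.

If $|a|^{p-1}\le1/G$, the third term suffices, because $q\ge2$ and

$$|a|=\big(|a|^{p-1}\big)^{q-1}\le G^{2-q}|a|^{p-1}\le\frac{G^2M}{nN\varepsilon}.$$

Now let $|a|^{p-1}>1/G$. If $ab\le0$, then $|\varphi(a)-\varphi(b)|\ge1/G$, and the second term suffices even with $1$ in place of $q$. If $ab>0$ and $|a|\le2|b|$, the first term suffices. Finally, if $|a|>2|b|$, the inequality $1-2^{-s}\ge s/2$ on $[0,1]$ gives

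$$|\varphi(a)-\varphi(b)|\ge\frac{1-2^{-(p-1)}}{G}\ge\frac{p-1}{2G}\ge\frac1{2qG},$$

and the second term suffices. $\square$

## 4. Exact and approximate sparsity

Given $J\subset\{1,\dots,N\}$ and $\varepsilon>0$, let

$$d:=\#(J),\qquad\Lambda:=\sum_{j\notin J}|\lambda_j^\varepsilon|,\qquad m:=\begin{cases}1,&\Lambda=0,\\ q,&\Lambda>0.\end{cases}$$

For $A\ge1$ and a constant $C$, define $K:=C(1+Lr)/\tau(9r)$ and

$$\delta:=K(1+Lr)\,m\,\frac{d+A\log N}{n\varepsilon},\qquad
\Omega^2:=K^2\,\frac{d+A\log N}{n}\ \vee\ K\Lambda\sqrt{\frac{A\log N}{n}}.$$

**Theorem 1.** *Under the assumptions of Section 3, there are constants $C,D>0$, depending only on $\ell$ and $\gamma$, with the following property. Let $J\subset\{1,\dots,N\}$, $A\ge1$ and*

$$\varepsilon\ge D(1+Lr)\,m\sqrt{\frac{A\log N}{n}}.\tag{4.1}$$

*Then, with probability at least $1-N^{-A}$,*

$$\gamma_d(\hat\lambda^\varepsilon)\le\sum_{j\notin J}|\hat\lambda_j^\varepsilon|\le3\Lambda+\delta\tag{4.2}$$

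*and*

$$\|f_{\hat\lambda^\varepsilon}-f_{\lambda^\varepsilon}\|_{L_2(\Pi)}\le\Omega.\tag{4.3}$$

*If $\Lambda=\gamma_d(\lambda^\varepsilon)$, then on the same event*

$$\gamma_d(\lambda^\varepsilon)\le3\gamma_d(\hat\lambda^\varepsilon)+\delta.\tag{4.4}$$

**Remarks.** 1. The case $\Lambda=0$ gives Theorem 4 of [5]. The case $p=p_N$, in which $m\le\log N$, gives Theorem 6. Those statements have $9$ in place of $3$. They have the larger quantity (2.1) in place of $\sqrt{A\log N/n}$, both in (4.1) and in the second term of $\Omega^2$. Their factor $K$ is $C(1+r)/\tau(Cr)$, which dominates ours after a change of $C$.

2. The condition $p\le2$ is not written in [5]. It matters only for $N\le7$, and the result is false without it. Take the quadratic loss, $h_1=1$, $h_j=0$ for $j>1$, symmetric $Y_i=\pm1$ and odd $n$. Then $\lambda^\varepsilon=0$, while $|\hat\lambda_1^\varepsilon|\asymp\varepsilon^{-1/(p-1)}$ as $\varepsilon\to\infty$. For $p>2$ this is not $O(1/\varepsilon)$, as the bound with $J=\emptyset$ would require.

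**Proof of Theorem 1.** Set

$$t:=A\log N+\log(3nN)\le(3+1/\gamma)A\log N,\qquad\bar\varepsilon:=\frac{\varepsilon}{2mG}.$$

By (3.2) and (4.1), a large enough $D$ ensures $\bar\varepsilon\ge4\eta$. Write

$$u:=\hat\lambda^\varepsilon-\lambda^\varepsilon,\qquad\xi:=\ell'\bullet f_{\lambda^\varepsilon},\qquad\hat\xi:=\ell'\bullet f_{\hat\lambda^\varepsilon}.$$

The function $\xi$ is nonrandom and bounded by $M$. Apply Lemma 1, and Lemma 3 of the Appendix. With probability at least $1-3nNe^{-t}=1-N^{-A}$, both solutions have $\ell_1$-norm at most $R$ and

$$(P-P_n)(\xi f_u+\tau f_u^2)\le\frac\tau2(P+P_n)f_u^2+\eta\sum_{j\notin J}|u_j|+2\rho.\tag{4.5}$$

The rest of the argument is deterministic and takes place on this event.

The first order conditions are

$$P(\xi h_j)+\varepsilon\varphi(\lambda_j^\varepsilon)=0,\qquad P_n(\hat\xi h_j)+\varepsilon\varphi(\hat\lambda_j^\varepsilon)=0.\tag{4.6}$$

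Subtract them, multiply by $u_j$ and sum over $j$. With $B:=\sum_j\big(\varphi(\hat\lambda_j^\varepsilon)-\varphi(\lambda_j^\varepsilon)\big)u_j\ge0$, this gives

$$P_n\big((\hat\xi-\xi)f_u\big)+\varepsilon B=(P-P_n)(\xi f_u).$$

By the mean value theorem, $(\hat\xi-\xi)f_u\ge2\tau f_u^2$. Adding $\tau(P-P_n)f_u^2$ to both sides, we get

$$\tau(P+P_n)f_u^2+\varepsilon B\le(P-P_n)(\xi f_u+\tau f_u^2).$$

Hence, by (4.5),

$$\frac\tau2Pf_u^2+\varepsilon B\le\eta\sum_{j\notin J}|u_j|+2\rho.\tag{4.7}$$

Since $|\xi|,|\hat\xi|\le M$, equations (4.6) also show that Lemma 2 applies to every pair $(\hat\lambda_j^\varepsilon,\lambda_j^\varepsilon)$. Summing over $j\in I$ yields

$$\sum_{j\in I}|u_j|\le\sum_{j\in I}\big(|\hat\lambda_j^\varepsilon|\wedge|\lambda_j^\varepsilon|\big)+\Delta,\qquad\Delta:=2mGB+\frac{2G^2M}{n\varepsilon}.\tag{4.8}$$

This holds for every set $I$ when $\Lambda>0$, and for $I=J^c$ when $\Lambda=0$. In both cases $\sum_{j\notin J}|u_j|\le\Lambda+\Delta$.

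Now $\bar\varepsilon\Delta=\varepsilon B+GM/(mn)\le\varepsilon B+G\rho$. Substitute these two bounds in (4.7) and use $\eta\le\bar\varepsilon/4$ and $G\ge2$ to obtain

$$\frac\tau2Pf_u^2+\frac34\bar\varepsilon\Delta\le\eta\Lambda+2G\rho.$$

Both terms on the left are nonnegative. By (3.2) and (3.4), for a large enough $C$,

$$Pf_u^2\le18\frac M\tau\Lambda\sqrt{\frac tn}+144\,G\frac{M^2}{\tau^2}\,\frac{d+t}{n}\le\Omega^2,$$

$$\Delta\le\frac\Lambda3+192\,G^2m\frac{M^2}{\tau}\,\frac{d+t}{n\varepsilon}\le\frac{\Lambda+2\delta}{3}.$$

The first line is (4.3). The second gives (4.2), since $\sum_{j\notin J}|\hat\lambda_j^\varepsilon|\le2\Lambda+\Delta$.

For (4.4) we may assume $\Lambda=\gamma_d(\lambda^\varepsilon)>0$. Let $I$ index the $N-d$ coordinates of $\hat\lambda^\varepsilon$ that are smallest in absolute value. By (4.8),

$$\Lambda\le\sum_{j\in I}|\lambda_j^\varepsilon|\le2\gamma_d(\hat\lambda^\varepsilon)+\Delta\le2\gamma_d(\hat\lambda^\varepsilon)+\frac{\Lambda+2\delta}{3},$$

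which rearranges to (4.4). $\square$

## 5. Excess risk bounds

The passage to the excess risk is a Taylor expansion, as in [5]. Let $g^\varepsilon$ be the orthogonal projection of $\xi=\ell'\bullet f_{\lambda^\varepsilon}$ on the span of the dictionary in $L_2(P)$.

**Corollary 1.** *Under the conditions of Theorem 1, and with a larger constant $C$, with probability at least $1-N^{-A}$*

$$|\mathcal E(f_{\hat\lambda^\varepsilon})-\mathcal E(f_{\lambda^\varepsilon})|\le\Omega^2+\Omega\,\min\bigg\{\|g^\varepsilon\|_{L_2(P)},\ \|f_{\lambda^\varepsilon}-f_{\lambda^0}\|_{L_2(\Pi)},\ \sqrt{\frac{\mathcal E(f_{\lambda^\varepsilon})}{\tau(er)}}\bigg\}.$$

**Proof.** Multiply $C$ by $L_2^2$, so that (4.3) yields $\|f_u\|_{L_2(\Pi)}\le\Omega/L_2$. Taylor's formula gives

$$|\mathcal E(f_{\hat\lambda^\varepsilon})-\mathcal E(f_{\lambda^\varepsilon})|\le\frac{L_2}2Pf_u^2+|P(\xi f_u)|\le\Omega^2+\frac{\Omega}{L_2}\|g^\varepsilon\|_{L_2(P)}.\tag{5.1}$$

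The function $\ell'\bullet f_{\lambda^0}$ is orthogonal to the dictionary. Hence

$$\|g^\varepsilon\|_{L_2(P)}\le\|\xi-\ell'\bullet f_{\lambda^0}\|_{L_2(P)}\le L_2\|f_{\lambda^\varepsilon}-f_{\lambda^0}\|_{L_2(\Pi)}.$$

The same orthogonality, Taylor's formula at $\lambda^0$ and the bound $\|\lambda^\varepsilon\|_{\ell_1}\le er$ give $\mathcal E(f_{\lambda^\varepsilon})\ge\tau(er)\|f_{\lambda^\varepsilon}-f_{\lambda^0}\|_{L_2(\Pi)}^2$. $\square$

**Remark.** Corollary 1 contains Theorem 7 of [5] and the second and third bounds of its Theorem 5, including the bound displayed there as (2.2).

Theorem 5 lists two more variants for $\Lambda=0$. Their derivation in [5] uses the identity $P(\xi f_u)=P\big((\bar P_J\xi)f_u\big)$, where $\bar P_J$ projects on the span of $\{h_j:j\in J\}$. For a nonorthogonal dictionary, this identity does not follow from the available relations $P(\xi h_j)=0$, $j\notin J$. Those relations, with (4.2) and (4.3), give instead

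$$|P(\xi f_u)|=\Big|P\Big((\bar P_J\xi)\sum_{j\in J}u_jh_j\Big)\Big|\le\|\bar P_J\xi\|_{L_2(P)}(\Omega+\delta).$$

This can be inserted in (5.1). The extra term $\delta$ is at most $\Omega$ when $\varepsilon\ge(1+Lr)\sqrt{(d+A\log N)/n}$. We make no further claim about these two variants, which play no part in the sparsity theorems.

## Appendix. A bound on an offset empirical process

Recall the quantities $\eta$ and $\rho$ from (3.4).

**Lemma 3.** *Let $\xi:S\times T\to[-M,M]$ be a fixed measurable function, let $\#(J)=d$ and let $t\ge1$. With probability at least $1-nNe^{-t}$, for all $u\in\mathbb R^N$ with $\|u\|_{\ell_1}\le2R$,*

$$(P-P_n)(\xi f_u+\tau f_u^2)\le\frac\tau2(P+P_n)f_u^2+\eta\sum_{j\notin J}|u_j|+2\rho.$$

**Proof.** All suprema are over $\|u\|_{\ell_1}\le2R$. They can be restricted to a countable dense subset containing $0$, so they are measurable. Put

$$g_u:=\xi f_u+\tau f_u^2,\qquad\pi(u):=\eta\sum_{j\notin J}|u_j|+\rho\,\mathbf 1\{u\ne0\},$$

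$$W:=\sup_u\Big[(P-P_n)g_u-\frac\tau2(P+P_n)f_u^2-\pi(u)\Big].$$

Taking $u=0$ shows that $W\ge0$, and the claimed inequality holds whenever $W\le\rho$. By Markov's inequality, it is enough to prove

$$\mathbb EW\le\rho\,nNe^{-t}.\tag{A.1}$$

*Symmetrization.* Let $P_n'$ be the empirical distribution of an independent second sample. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ consist of independent uniform signs, independent of both samples. Write $R_ng:=n^{-1}\sum_i\sigma_ig(X_i,Y_i)$, and define $R_n'$ likewise from the second sample.

By Jensen's inequality, replacing $P$ by $P_n'$ can only increase $\mathbb EW$. Exchanging the $i$th points of the two samples whenever $\sigma_i=-1$ preserves their joint law and leaves $P_n'+P_n$ unchanged. Therefore

$$\begin{aligned}\mathbb EW&\le\mathbb E\sup_u\Big[R_n'g_u-R_ng_u-\frac\tau2(P_n'+P_n)f_u^2-\pi(u)\Big]\\
&\le\mathbb E\sup_u\big[2R_ng_u-\tau P_nf_u^2-\pi(u)\big].\end{aligned}$$

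In the last step, the supremum is split into two identically distributed suprema, each carrying half of $\pi$.

*Contraction.* Let $w$ and $v$ be bounded functions of $u$, and let $\psi$ be $k$-Lipschitz on the range of $v$. For a single sign $\sigma_i$,

$$\begin{aligned}\mathbb E\sup_u\big[w(u)+\sigma_i\psi(v(u))\big]&=\tfrac12\sup_{u,u'}\big[w(u)+w(u')+\psi(v(u))-\psi(v(u'))\big]\\
&\le\tfrac12\sup_{u,u'}\big[w(u)+w(u')+k|v(u)-v(u')|\big]\\
&=\mathbb E\sup_u\big[w(u)+k\sigma_iv(u)\big].\end{aligned}$$

The absolute value can be dropped in the last step by symmetry in $u,u'$.

By (3.3), the function $v\mapsto\xi(X_i,Y_i)v+\tau v^2$ is Lipschitz on $[-2R,2R]$ with constant $M+4\tau R\le3M$. Apply the above inequality to each sign in turn, conditionally on the sample and the other signs. This gives

$$\mathbb EW\le\mathbb EV,\qquad V:=\sup_u\big[6MR_nf_u-\tau P_nf_u^2-\pi(u)\big].$$

Since $6M|v|-\tau v^2\le9M^2/\tau$ for all real $v$, we always have $0\le V\le9M^2/\tau$.

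*Projection.* Fix the sample. Identify each function on $S$ with the vector of its values at $X_1,\dots,X_n$, and let $|\cdot|$ be the Euclidean norm. Let $Q$ be the orthogonal projector of $\mathbb R^n$ on the span of $\{h_j:j\in J\}$. Then

$$nR_nf_u=\langle Q\sigma,f_u\rangle+\sum_{j\notin J}u_j\langle\sigma,h_j-Qh_j\rangle.$$

Completing the square in $f_u$, we obtain

$$6MR_nf_u-\tau P_nf_u^2\le\frac{9M^2}{\tau n}|Q\sigma|^2+\frac{6M}{n}\max_k|\langle\sigma,h_k-Qh_k\rangle|\sum_{j\notin J}|u_j|.$$

By (3.4), it follows that $V=0$ as soon as

$$|Q\sigma|^2\le4(d+t)\qquad\text{and}\qquad\max_k|\langle\sigma,h_k-Qh_k\rangle|\le\sqrt{2nt}.$$

Since $|h_k-Qh_k|^2\le|h_k|^2\le n$, Hoeffding's inequality shows that the second condition fails with probability at most $2Ne^{-t}$.

For the first condition we use a standard Gaussian linearization (see, e.g., [3]). Let $Z$ be an independent standard normal vector in $\mathbb R^n$. Since $\cosh s\le e^{s^2/2}$ and $Q$ has rank at most $d$,

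$$\mathbb Ee^{|Q\sigma|^2/4}=\mathbb Ee^{\langle\sigma,QZ\rangle/\sqrt2}\le\mathbb Ee^{|QZ|^2/4}\le2^{d/2}.$$

So the first condition fails with probability at most $2^{d/2}e^{-d-t}\le e^{-t}$. Altogether,

$$\mathbb EW\le\mathbb EV\le\frac{9M^2}{\tau}(2N+1)e^{-t}=\rho\,\frac{n(2N+1)}{4(d+t)}\,e^{-t}\le\rho\,nNe^{-t},$$

which is (A.1). $\square$
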